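# Density-Ratio Cloning with Rollouts: Matching the Expert from Mostly Poisoned Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demonstration logs can be poisoned, and for general policy classes a small verified set does not let an offline learner remove the resulting error. We show that the error can be removed at every contamination rate $\alpha<1$ if the learner may run its own policies under the true dynamics. Suppose that the expert lies in a class of at most $e^d$ policies, and that each of $N$ logged trajectories is a fresh expert trajectory with probability at least $1-\alpha$. The dynamics are unknown and arbitrary. Our algorithm never filters the log. It clones logged trajectories with a fixed weight and its own rollouts with a weight proportional to their reward. For $N,T\ge d/(\alpha(1-\alpha))$, its expected average regret over $T$ episodes is $O(\varepsilon_N+\varepsilon_T)$ at every horizon, where

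$$\varepsilon_N=\frac{d}{(1-\alpha)N},\qquad \varepsilon_T=\sqrt{\frac{\alpha d}{(1-\alpha)T}} .$$

If also $T\le e^{d/10}$, the minimax rate is $\varepsilon_N/\ln(1+\varepsilon_N/\varepsilon_T)$ up to universal constants, and the algorithm attains it. Rewards can be replaced by a discriminator from a finite class $\mathcal F$, trained on $M$ verified trajectories. The verified set then contributes error $\sqrt{2\ln|\mathcal F|/M}$ on the scores in $\mathcal F$, independently of $\alpha$ and of the policy class. A second algorithm uses one batch of rollouts and needs no knowledge of $\alpha$. Both algorithms enumerate the policy class.

## I. Introduction

A control engineer often has a large log of uncertain origin and a few trajectories that have been checked by hand. The log may contain faulty sensor readings, forged transitions, or actions chosen by an attacker. The goal is to reach the expert's performance even when expert trajectories are a small minority, without verifying enough data to train the policy from scratch.

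Neither standard approach achieves this. Offline learning from contaminated data has an error floor of order $\alpha$, already in one-step problems [3], [4]. Online reinforcement learning (RL) has no such floor. With only a policy class to guide it, however, it can need exponentially many episodes [10], [11].

The closest work is the weighted behavioral cloning (BC) method of Karpoora Sundara Pandian and Baheri [1]. It uses a small verified set only to train a trajectory-level discriminator, whose clipped density ratios weight the cloning loss. Its aim is convergence to the expert with a guarantee independent of the contamination rate. The bound in [1] contains the discriminator's estimation error as a free term, so it leaves open how much verified data is needed. We show that for general policy classes this aim cannot be met offline with a small verified set. It can be met with rollouts, and the number of verified trajectories is then independent of both the contamination rate and the policy class.

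The mechanism is a cancellation. Learning from rollouts incurs a variance cost, which is large when the current policy rarely behaves like the expert. In that situation a clean demonstration is very informative, and cloning it repays the cost. A poisoned demonstration can do only a small, fixed amount of harm. The learner never has to tell the two apart.

**Our Contributions.**

- We prove a horizon-free regret bound for any finite policy class containing the expert, any dynamics, and any known bound $\alpha<1$, once $N,T\ge d/(\alpha(1-\alpha))$. Rewards may change adversarially, and misspecification adds only a proportional term (Theorem 1).
- We replace rewards by a finite discriminator class, with a verified-sample cost free of $\alpha$ and $d$ (Theorem 2). This makes any imitation algorithm that is accurate in total variation on clean data robust to i.i.d. poisoning, given rollouts (Corollary 1). We also give a single-batch version that does not know $\alpha$ (Theorem 3).
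- We prove lower bounds that match up to universal constants when the error terms are below $\alpha$, $T\le e^{d/10}$, and the verified set and discriminator class are small relative to the policy class (Theorem 4). The guarantee fails if the rollouts, the log, or the log's trajectory structure is removed (Corollary 2).

## II. Related Work

**Imitation from Corrupted Data.** Log-loss BC has horizon-free guarantees on clean data [5]. Under misspecification, robust estimators keep an error that scales with the misspecification [6]. For binary classification with malicious noise the floor is classical [3], and Blanc [4] recently found its exact value. Discriminator-weighted BC appears in [2], and learning from untrusted data with a few verified samples was formalized in [7]. Recent work on noisy or heterogeneous demonstrators uses online expert queries [8], [9]. We make no such queries.

**RL with Offline Data.** Learning with only a policy class is intractable in general [10], [11], and agnostic policy learning remains so under several stronger forms of access [12]. Guarantees for combining offline and online data use uncorrupted data together with tabular, linear, or Bellman-type structure [13]–[15]. Adding a cloning term to an RL update is common in practice [16]. We know of no earlier polynomial guarantee that allows arbitrary dynamics, an arbitrary finite policy class, and a mostly adversarial log.

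**Adversarial Imitation.** Our discriminator plays the game of Syed and Schapire [17], which also underlies [18]. Sample-efficient versions with unknown dynamics need a structural condition that makes exploration possible [19]. Here the poisoned log takes the place of that condition.

**Density Ratios in Online Learning.** Our cloning step is the Soft-Bayes update [20], and weighting it by reward follows [21]. The cancellation is modeled on the variance bonus of Exp3.P and Exp4.P [22], [23]. That bonus sums over all actions, while ours is supplied by the log. Eldowa et al. [24] bound regret by a $\chi^2$-capacity of the whole policy class, which can be as large as $|\Pi|-1$. In our bound that capacity is replaced by $\alpha/(1-\alpha)$. Coverage of the data-generating policy by likelihood training is studied in [25]. We also borrow logarithmic smoothing [26], subset enumeration [27], and the leftover hash argument [28].

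## III. Methodology

### A. Problem Formulation

A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies and dynamics may be stochastic and history dependent. The dynamics are fixed and unknown. A policy $\pi$ induces a trajectory law $P^\pi$, and we write

$$\pi(\tau)=\prod_{j=1}^H\pi(a_j\mid s_1,a_1,\dots,s_j),\qquad J(f,\pi)=\mathbb E_{P^\pi}f(\tau).$$

For continuous actions the factors are densities with respect to a fixed measure. The expert is $\pi^\star$, with law $P^\star$. Fix $\alpha\in(0,1)$ and put

$$\beta=1-\alpha,\qquad \kappa=\alpha/\beta .$$

The learner has a finite policy class $\Pi$ and three sources of data:

- a *log* of $N$ trajectories, for instance i.i.d. from $\beta P^\star+\alpha Q$ with $Q$ arbitrary;
- $T$ *rollouts* of policies of its choice under the true dynamics;
- a *verified set* of $M$ independent trajectories from $P^\star$.

We consider two objectives. In the first, episode $t$ has a reward function $r_t$ from trajectories to $[0,1]$, which may depend on the past. The learner runs a policy $\nu_t$ and observes its trajectory $\tau_t$ and the number $r_t(\tau_t)$. No verified set is needed. The regret is

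$$\mathrm{Reg}_T=\sum_{t=1}^T\big[J(r_t,\pi^\star)-J(r_t,\nu_t)\big].$$

In the second, no rewards are observed and $M\ge1$. The learner knows a finite class $\mathcal F$ of $[0,1]$-valued trajectory scores, with $\ln|\mathcal F|\le k$. Its output $\hat\pi$ is judged by

$$\mathrm{Gap}(\hat\pi)=\max_{f\in\mathcal F}\big[J(f,\pi^\star)-J(f,\hat\pi)\big].$$

We write $\hat J(f)$ for the average of $f$ over the verified set.

Let $d\ge\max\{1,\ln|\Pi|\}$. Our rates are expressed through

$$\varepsilon_N=\frac d{\beta N},\qquad \varepsilon_T=\sqrt{\frac{\kappa d}{T}},\qquad \Psi=\frac{\varepsilon_N}{\ln(1+\varepsilon_N/\varepsilon_T)}. \tag{1}$$

Since $x/(1+x)\le\ln(1+x)\le x$, we have

$$\varepsilon_T\le\Psi\le\varepsilon_N+\varepsilon_T. \tag{2}$$

### B. The Cloning Step

Let $w$ be a strictly positive probability vector on $\Pi$. The mixture policy $\nu_w$ draws $\pi\sim w$ and follows it for one episode. Define

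$$\rho_w^\pi(\tau)=\frac{\pi(\tau)}{\sum_{\pi'}w(\pi')\pi'(\tau)},$$

with $\rho^\pi_w(\tau)=1$ if the denominator vanishes. The dynamics cancel in the ratio of trajectory laws, so $\rho_w^\pi=dP^\pi/dP^{\nu_w}$. This density ratio is therefore known exactly.

Cloning $\tau$ with weight $c\in[0,1)$ replaces $w$ by

$$\mathsf C(w,\tau,c)(\pi)=w(\pi)\big[1+c\,(\rho^\pi_w(\tau)-1)\big]. \tag{3}$$

This moves $w$ a fraction $c$ of the way to its Bayes posterior given $\tau$. The result is again a strictly positive probability vector. Whatever $\tau$ is, no policy loses more than a fraction $c$ of its weight.

> **Algorithm 1: Density-Ratio Cloning with Rollouts**
>
> Set $\gamma=\dfrac{\varepsilon_T}{8\kappa}$, $\ \eta=\dfrac d{8T\Psi}$, $\ \Lambda=\ln(1+\gamma/\eta)$, and $q=\dfrac{2\eta}{\beta\Lambda}$. Let $w_1$ be uniform on $\Pi$.
>
> For $t=1,\dots,T$:
>
> 1. Run $\nu_t=\nu_{w_t}$. Observe $\tau_t$ and $r_t(\tau_t)$.
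> 2. Draw $\xi_t\sim\mathrm{Bernoulli}(q)$. If $\xi_t=1$, read the next logged trajectory $\tau_t'$. If the log is exhausted, set $\xi_t=0$.
> 3. Set $w_{t+1}=\frac12\mathsf C\big(w_t,\tau_t,\eta\, r_t(\tau_t)\big)+\frac12\mathsf C\big(w_t,\tau'_t,\gamma\xi_t\big)$. A step of weight zero returns $w_t$.
>
> Output the uniform mixture $\hat\pi$ of $\nu_1,\dots,\nu_T$.

### C. Discriminator Weights

When rewards are not observed, Algorithm 1 uses the discriminator

$$r_t=\sum_{f\in\mathcal F}v_t(f)\,f,\qquad v_t(f)\propto\exp\Big(\sqrt{2k/T}\,\sum_{s<t}\big[\hat J(f)-f(\tau_s)\big]\Big), \tag{4}$$

where $v_t$ is a probability vector. It favors scores on which the verified set beats the past rollouts. As in [1], the verified set trains only the discriminator. Here, however, the discriminator weights the learner's own trajectories, and the log is left unweighted.

### D. A Single-Batch Variant

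The next procedure does not use $\alpha$. It chooses all of its rollout policies in advance and returns a member of $\Pi$.

> **Algorithm 2: Single-Batch Cloning**
>
> Set $\bar d=d+k+\ln T$ and $\gamma=\bar d/N$. Let $w_1$ be uniform on $\Pi$.
>
> **Stage 1.** For the logged trajectories $\tau'_1,\dots,\tau'_N$, set $w_{i+1}=\mathsf C(w_i,\tau_i',\gamma)$.
>
> **Stage 2.** Independently for $t=1,\dots,T$, pick $w$ uniformly from $w_1,\dots,w_N$. Run $\nu_w$ to get $\tau_t$, and record $\rho_t^\pi=\rho_w^\pi(\tau_t)$.
>
> **Stage 3.** With $\eta$ ranging over $\{1/T,2/T,4/T,\dots\}\cap(0,1]$, compute
> $$B(\pi,f)=\max_\eta\frac1{\eta T}\Big[\sum_{t=1}^T\ln\big(1+\eta\rho_t^\pi f(\tau_t)\big)-\bar d\Big].$$
> Output $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{f\in\mathcal F}\,[\hat J(f)-B(\pi,f)]$.

## IV. Main Theoretical Results

**Assumptions.**

(A1) *Contamination.* When a logged trajectory is read, its conditional law $p$ given the past satisfies $p\ge\beta P^\star$. This includes the i.i.d. mixture model of [1]. It also allows an attacker who knows the expert, the verified set, and all earlier rollouts. Poisoned trajectories need not obey the dynamics.

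(A2) *Approximation.* Some $\pi\in\Pi$ has $\mathrm{TV}(P^\pi,P^\star)\le\varepsilon_0$. If the expert lies in $\Pi$, then $\varepsilon_0=0$.

(A3) *Sample sizes.* $d\le\alpha\beta\min\{N,T\}$. Equivalently, $\varepsilon_N\le\alpha$ and $\varepsilon_T\le\alpha$. This is the range in which one hopes to beat the offline floor.

All of our upper bounds rest on the following estimate.

**Lemma 1 (Value of one logged trajectory).** *Let $\eta,\gamma\in(0,1/3]$, $\Lambda=\ln(1+\gamma/\eta)$, and $h(y)=\min\{y^2,|y|\}$. Fix $w$ and a policy $\pi$ as in (A2). Put $z=\rho_w^\pi-1$ and $V=\mathbb E_{P^{\nu_w}}h(\eta z)$. Then every law $p\ge\beta P^\star$ satisfies*

$$\mathbb E_p\ln(1+\gamma z)\ \ge\ \frac{\beta\Lambda}{2\eta}V-\frac32\alpha\gamma-2\beta\Lambda\varepsilon_0. \tag{5}$$

*Proof.* By concavity of the logarithm, $\Lambda\ge\ln(1+3\gamma)\ge3\gamma\ln2\ge2\gamma$. For $z\ge-1$ define

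$$G(z)=\ln\big(1+\gamma\min\{z,1/\eta\}\big).$$

We first show that

$$(1+z)G(z)-\gamma z\ \ge\ \frac{\Lambda}{2\eta}\,h(\eta z). \tag{6}$$

If $z>1/\eta$, then $G(z)=\Lambda$. The left side is at least $(\Lambda-\gamma)z\ge\Lambda z/2$, which equals the right side.

Now let $z\le1/\eta$. The inequality $(1+y)\ln(1+y)\ge y$ at $y=\gamma z$ gives $G(z)-\gamma z\ge-\gamma zG(z)$. So the left side of (6) is at least $(1-\gamma)zG(z)$. For $z\ge0$, concavity gives $G(z)\ge\eta z\Lambda$. For $z<0$ we have $G(z)\le\gamma z$, and also $\gamma\ge\eta\Lambda$. In both cases

$$zG(z)\ge\Lambda\eta z^2=(\Lambda/\eta)\,h(\eta z),$$

which proves (6).

Under $P^{\nu_w}$ the variable $z$ has mean zero, and $1+z$ is the density of $P^\pi$. Taking expectations in (6) therefore gives $\mathbb E_{P^\pi}G\ge\Lambda V/(2\eta)$.

Since $\ln(1-\gamma)\ge-\frac32\gamma$, the function $G+\frac32\gamma$ takes values in $[0,2\Lambda]$. Hence

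$$\mathbb E_p\big[G+\tfrac32\gamma\big]\ \ge\ \beta\,\mathbb E_{P^\star}\big[G+\tfrac32\gamma\big]\ \ge\ \beta\Big(\frac{\Lambda V}{2\eta}+\tfrac32\gamma-2\Lambda\varepsilon_0\Big).$$

Subtract $\frac32\gamma$ and use $\ln(1+\gamma z)\ge G(z)$. ∎

**Theorem 1 (Regret with a poisoned log).** *Under (A1)–(A3), for any dynamics, horizon, and rewards, Algorithm 1 satisfies*

$$\frac{\mathbb E\,\mathrm{Reg}_T}{T}\ \le\ 17\Psi+5\varepsilon_0+e^{-N/6}. \tag{T1}$$

*In particular, if the expert lies in $\Pi$, then*

$$\mathbb E\,\mathrm{Reg}_T\le17\sqrt{\frac{\alpha\,dT}{1-\alpha}}+\frac{20\,dT}{(1-\alpha)N}.$$

*Proof.* (i) *Parameters.* By (1) and (2), $\gamma/\eta=\Psi/\varepsilon_T\ge1$, so $\Lambda\ge\ln2$. By (A3), $\eta\le\gamma\le\alpha/(8\kappa)=\beta/8$. Thus Lemma 1 applies, and $q\le1/(4\ln2)<1$.

Put $x=\varepsilon_N/\varepsilon_T$. Since $\ln(1+x)\le\sqrt x$, we have $\Psi/\varepsilon_T=x/\ln(1+x)\ge\sqrt x$. Hence $\Lambda\ge\ln(1+\sqrt x)\ge\frac12\ln(1+x)$, and

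$$qT=\frac d{4\beta\Psi\Lambda}\le\frac d{2\beta\varepsilon_N}=\frac N2 .$$

(ii) *Exhausting the log.* Consider a virtual run in which the log is extended by clean trajectories. It agrees with the real run unless the number of reads $X\sim\mathrm{Bin}(T,q)$ exceeds $N$. By Markov's inequality,

$$\Pr(X>N)\le2^{-N-1}\,\mathbb E2^X\le2^{-N-1}e^{N/2}\le\tfrac12e^{-N/6}.$$

Average regret lies in $[-1,1]$, so its expectations in the two runs differ by at most $e^{-N/6}$. We analyze the virtual run.

(iii) *One episode.* Fix $\pi$ as in (A2). Let $\mathbb E_t$ condition on the past and on $r_t$. Put

$$z_t=\rho^\pi_{w_t}-1,\qquad V_t=\mathbb E_{P^{\nu_t}}h(\eta z_t),\qquad \Delta_t=J(r_t,\pi^\star)-J(r_t,\nu_t).$$

By concavity of the logarithm,

$$2\ln\frac{w_{t+1}(\pi)}{w_t(\pi)}\ \ge\ \ln\big(1+\eta r_t(\tau_t)z_t(\tau_t)\big)+\xi_t\ln\big(1+\gamma z_t(\tau'_t)\big). \tag{7}$$

For $y\ge-1/2$ we have $\ln(1+y)\ge y-h(y)$, and $h$ increases with $|y|$. Also,

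$$\mathbb E_{P^{\nu_t}}[r_tz_t]=J(r_t,\pi)-J(r_t,\nu_t)\ge\Delta_t-\varepsilon_0 .$$

So the first term on the right of (7) has conditional mean at least $\eta(\Delta_t-\varepsilon_0)-V_t$.

By (A1), the second term has conditional mean at least $q$ times the right side of (5). With our choice of $q$, this is

$$V_t-3\eta\kappa\gamma/\Lambda-4\eta\varepsilon_0 .$$

The two occurrences of $V_t$ cancel, which leaves

$$2\,\mathbb E_t\ln\frac{w_{t+1}(\pi)}{w_t(\pi)}\ \ge\ \eta\Big(\Delta_t-5\varepsilon_0-\frac{3\kappa\gamma}\Lambda\Big).$$

(iv) *Summation.* The logarithms telescope, and $\ln(w_{T+1}(\pi)/w_1(\pi))\le d$. Therefore

$$\frac1T\,\mathbb E\sum_t\Delta_t\le\frac{2d}{\eta T}+\frac{3\kappa\gamma}\Lambda+5\varepsilon_0\le16\Psi+\frac{3\varepsilon_T}{8\ln2}+5\varepsilon_0 .$$

Together with (2) and step (ii), this gives (T1). The last claim follows from (2) and $e^{-N/6}\le3/N\le3\varepsilon_N$. ∎

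*Remark.* The algorithm does not refer to $\pi^\star$. If the log mixes several demonstrators from $\Pi$, the bound holds against each one whose share is at least $\beta$, and so against the best of them.

**Theorem 2 (Contamination-independent verified-sample cost).** *Under (A1)–(A3), Algorithm 1 with the discriminator (4) satisfies*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ \le\ \sqrt{\frac{2k}M}+3\sqrt{\frac k{2T}}+17\Psi+5\varepsilon_0+e^{-N/6}. \tag{T2}$$

*Proof.* We use two standard facts [29].

- Exponential weights over at most $e^k$ actions, with gains in $[-1,1]$ and rate $\sqrt{2k/T}$, has regret at most $\sqrt{2kT}$ on every gain sequence.
- Take at most $e^k$ averages of $n$ martingale differences, each difference conditionally confined to an interval of length one. Their maximum has mean at most $\sqrt{k/(2n)}$.

Let $U_\pm=\max_f\pm[\hat J(f)-J(f,\pi^\star)]$ and $W=\max_f\frac1T\sum_t[f(\tau_t)-J(f,\nu_t)]$. The first fact gives

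$$\begin{aligned}
\mathrm{Gap}(\hat\pi)&\le U_-+W+\max_f\frac1T\sum_t\big[\hat J(f)-f(\tau_t)\big]\\
&\le U_-+W+\sqrt{2k/T}+\frac1T\sum_t\big[\hat J(r_t)-r_t(\tau_t)\big]\\
&\le U_-+U_++W+\sqrt{2k/T}+\frac1T\sum_t\big[J(r_t,\pi^\star)-r_t(\tau_t)\big].
\end{aligned}$$

By the second fact, $\mathbb E[U_-+U_+]\le\sqrt{2k/M}$ and $\mathbb EW\le\sqrt{k/(2T)}$. Each $r_t$ is determined by the past, so the last average has mean $\mathbb E\,\mathrm{Reg}_T/T$. Apply (T1). ∎

*Remark.* Let $\varepsilon\le\alpha$, $k\ge1$, and $\varepsilon_0=0$. An expected gap of $O(\varepsilon)$ is reached with

$$M\asymp\frac k{\varepsilon^2},\qquad N\asymp\frac d{\beta\varepsilon},\qquad T\asymp\frac{\kappa d+k}{\varepsilon^2}. \tag{8}$$

If the scores depend only on states, the verified trajectories need no action labels.

The term $\varepsilon_0$ lets us drop the requirement of a finite class.

**Corollary 1 (From clean to poisoned demonstrations).** *Let $\varepsilon\le\alpha$ and $k\ge1$. Suppose an algorithm maps $m\ge\ln(1/\varepsilon)$ independent clean trajectories to an explicitly given policy, whose trajectory law is within expected total variation $\varepsilon$ of $P^\star$. If the log is i.i.d. from $\beta P^\star+\alpha Q$, then expected gap $O(\varepsilon)$ is attainable with the resources (8), where $d=m\ln(30/\beta)$.*

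*Proof.* Set aside $n=\lceil10m/\beta\rceil$ logged trajectories. Run the algorithm on each subsequence of length $m$, and let $\Pi$ be the set of outputs. Then $|\Pi|\le(en/m)^m\le(30/\beta)^m$.

By a Chernoff bound, fewer than $m$ of the $n$ trajectories are clean with probability at most $e^{-10m/8}\le\varepsilon$. Otherwise, the first $m$ clean ones form an i.i.d. sample from $P^\star$. So (A2) holds with a random $\varepsilon_0$ of mean at most $2\varepsilon$. Apply Theorem 2 to the rest of the log, conditionally on $\Pi$. ∎

**Theorem 3 (One batch and unknown contamination).** *Assume (A1) and $\pi^\star\in\Pi$. Suppose that $\bar\varepsilon_N=\bar d/(\beta N)$ and $\bar\varepsilon_T=\sqrt{\bar d/(\beta T)}$ are both at most $1/3$. Put $\bar\Psi=\bar\varepsilon_N/\ln(1+\bar\varepsilon_N/\bar\varepsilon_T)$. Then Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\sqrt{2k/M}+28\,\bar\Psi. \tag{T3}$$

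*Proof.* With $U_\pm$ as above, the definition of $\hat\pi$ gives

$$\mathrm{Gap}(\hat\pi)\le U_-+U_++\max_{\pi,f}\big[B(\pi,f)-J(f,\pi)\big]+\max_f\big[J(f,\pi^\star)-B(\pi^\star,f)\big]. \tag{9}$$

Given the log, the rounds of Stage 2 are i.i.d., and $\rho_t^\pi f(\tau_t)$ has mean $J(f,\pi)$.

(i) *The first maximum.* For fixed $(\pi,f,\eta)$ let

$$Y=\sum_t\ln\big(1+\eta\rho^\pi_tf(\tau_t)\big)-\eta TJ(f,\pi)-\bar d .$$

Then $\mathbb E\max\{Y,0\}\le\mathbb Ee^Y\le e^{-\bar d}$. Divide by $\eta T$ and sum over $(\pi,f,\eta)$, using $\sum_\eta1/(\eta T)\le2$. The first maximum in (9) has mean at most $2/T\le2\bar\Psi$.

(ii) *Choice of $\eta$.* Let $\eta_0=\bar d/(T\bar\Psi)$. As in (2), $\bar\varepsilon_T\le\bar\Psi\le2/3$, so $1/T\le\eta_0\le\beta\bar\varepsilon_T\le1/3$. Take a grid value $\eta\in(\eta_0/2,\eta_0]$. Then

$$\gamma/\eta\ge T\bar\varepsilon_T/N=\bar\varepsilon_N/\bar\varepsilon_T .$$

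Hence $\Lambda=\ln(1+\gamma/\eta)$ satisfies $\bar\varepsilon_N/\Lambda\le\bar\Psi$.

(iii) *Stage 1.* Let $V_i$ be the quantity $V$ of Lemma 1 for $w_i$ and $\pi^\star$, and let $\bar V$ be the average of $V_1,\dots,V_N$. The log-weight of $\pi^\star$ rises by at most $\bar d$ in total. Summing (5) over the log gives

$$\frac{\mathbb E\bar V}\eta\le\frac2{\beta\Lambda}\Big(\frac{\bar d}N+\frac32\gamma\Big)=\frac{5\bar\varepsilon_N}\Lambda\le5\bar\Psi .$$

(iv) *The second maximum.* Condition on the log. Write $\rho=\rho_1^{\pi^\star}$ and $A=\mathbb E\,h(\eta\rho)$. Considering $\rho\le2$ and $\rho>2$ separately shows that $h(\eta\rho)\le2\eta^2\rho+4h(\eta(\rho-1))$. Thus $A\le2\eta^2+4\bar V$.

For $y\ge0$ we have $1/(1+y)\le1-y+h(y)$. Hence, for each $f$,

$$\mathbb E\exp\Big(\eta TJ(f,\pi^\star)-\sum_t\ln\big(1+\eta\rho_t^{\pi^\star}f(\tau_t)\big)\Big)\le e^{TA}.$$

Sum over $f$, apply Jensen's inequality, and average over the log. The second maximum in (9) has mean at most

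$$\frac{k+\bar d}{\eta T}+\frac{\mathbb EA}\eta\le4\bar\Psi+2\bar\Psi+20\bar\Psi .$$

Adding the terms in (9) proves (T3). ∎

**Discussion.** Theorem 2 assigns a separate task to each data source. The verified set says what good behavior scores. The log makes expert behavior likely enough to be tried. The rollouts reveal which of the tried behaviors earn those scores. If $\alpha\ge1/2$ and $\max\{k,\ln T\}\le d$, then $\bar\Psi=O(\Psi)$. In that range, under the conditions of Theorem 3, giving up adaptive rollouts and knowledge of $\alpha$ costs only a constant factor in the bound on the gap.

## V. Optimality Results

The lower bounds use i.i.d. logs and experts in $\Pi$. They apply to every learner, including one that knows $\alpha$, reads the whole log first, and uses policies outside $\Pi$. We write $\ln_+y=\max\{\ln y,0\}$.

### A. Hard Instances

**Lemma 2 (Information from the three sources).** *Let $M,N,T\ge0$ and $u\in(0,1]$, and let $L\ge8$ be a power of two. Put*

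$$I=Mu\ln L+\beta Nu\ln_+\frac{uL}\kappa+\frac{uT}{2L}.$$

*Suppose that $2I+\ln(4(T+1)L^3)\le d$. Then there is a family of problems with $H=1$, $\ln|\Pi|\le d$, and a single known score, on which every learner has worst-case expected gap at least $u/16$.*

*Proof.* (i) *Construction.* Let $\mathbb F$ be the field with $L$ elements, and let $n=\lfloor d/\ln L\rfloor$. Draw $\theta$ uniformly from $\mathbb F^n$.

With probability $1-u$ the initial state is idle. Otherwise the episode is *active*, and the state $s$ is uniform on $\mathbb F^n$. Actions lie in $\mathbb F$. The expert $\pi_\theta$ plays $0$ when idle and $\langle\theta,s\rangle$ when active. Let $\Pi$ consist of these $L^n$ policies.

Call an active episode a *hit* if its action is $\langle\theta,s\rangle$. The terminal state is a bit $y$, with mean $3/4$ after a hit and $1/2$ otherwise. The score is $y$. A policy therefore has gap $(u-\Pr(\text{hit}))/4$.

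Poisoned trajectories are active, with uniform $s$ and an independent bit $y$ of mean $3/4$. The attacker chooses actions so that an active logged trajectory is a hit with probability

$$c=\max\Big\{\frac{\beta u}{\beta u+\alpha},\ \frac1L\Big\},$$

and so that all other actions are equally likely. This is possible because $c$ is at least the clean fraction of the active trajectories.

(ii) *A null model.* Define $\Pr_0$ by making two changes. Active verified and logged trajectories now have uniform actions, while their bit $y$ keeps mean $3/4$. In rollouts, $y$ is always a fair bit. Under $\Pr_0$ the observations are independent of $\theta$.

Consider the Kullback–Leibler (KL) divergence from the true model to the null model.

- A verified trajectory contributes $u\ln L$.
- A logged trajectory contributes at most $(\beta u+\alpha)\,c\ln(Lc)\le\beta u\ln_+(uL/\kappa)$.
- A rollout contributes at most $1/4$ if it is a hit, and nothing otherwise.

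(iii) *Hits are rare until $\theta$ stands out.* Let $O_t$ consist of the learner's random seed, the log, the verified set, and the first $t$ rollouts. Let $\mu_t$ be the posterior of $\theta$ given $O_t$ in the true model, defined arbitrarily on impossible observations. Call $\theta'$ *heavy* at time $t$ if $\mu_t(\theta')>L^{-2}$, and *light* otherwise.

Let $\lambda$ be the posterior mass of the light parameters. Let $W_s(a)$ be the mass of those light $\theta'$ with $\langle\theta',s\rangle=a$. Two distinct parameters agree at a uniform $s$ with probability $1/L$, so

$$\mathbb E_s\sum_a\Big(W_s(a)-\frac\lambda L\Big)^2=\Big(1-\frac1L\Big)\sum_{\theta'\text{ light}}\mu_t(\theta')^2\le L^{-2}.$$

Hence $\mathbb E_s\max_aW_s(a)\le2/L$. For a fresh episode of any policy chosen from $O_t$, it follows that

$$\Pr(\text{hit, and }\theta\text{ is light at time }t)\le2u/L. \tag{10}$$

(iv) *The true parameter often stays light.* Let $\sigma$ be the first $t\ge0$ at which $\theta$ is heavy. It is a stopping time for the filtration generated by $(\theta,O_t)$. By the chain rule, step (ii), and (10), the KL divergence between the true and null laws of $(\theta,O_{\min\{\sigma,T\}})$ is at most $I$.

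At most $L^2$ parameters are heavy at each time. Since $\theta$ is independent of the observations under the null,

$$\Pr\nolimits_0(\sigma\le T)\le(T+1)L^{2-n}\le(T+1)L^3e^{-d}.$$

Data processing, applied to the event $\{\sigma\le T\}$, gives

$$\Pr(\sigma\le T)\le\frac{I+\ln2}{d-\ln((T+1)L^3)}\le\frac12 .$$

Apply (10) at $t=T$ to the output policy. It hits with probability at most $u/2+2u/L\le3u/4$. Its gap, averaged over $\theta$, is thus at least $u/16$. ∎

### B. Minimax Rates

**Theorem 4 (Matching lower bounds).**

*(a) Assume (A3), $d\ge10\ln T$, and $M\Psi\ln T\le d$. There is a family with $\ln|\Pi|\le d$ and one fixed score on which every learner has worst-case expected gap at least $\Psi/256$. With that score as the reward, its worst-case expected regret is at least $T\Psi/256$.*

*(b) Let $1\le k\le d$ and $M\ge1$, with $N$ and $T$ arbitrary. There is a family with $\ln|\Pi|\le d$ and $\ln|\mathcal F|\le k$ on which every learner has worst-case expected gap at least $\frac1{20}\min\{\alpha,\sqrt{k/M}\}$.*

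*(c) Under the conditions of (a), the minimax regret is $\Theta(T\Psi)$. If also $1\le k\le\min\{d,\alpha^2M\}$, the minimax gap is*

$$\Theta\Big(\sqrt{\frac kM}+\frac{\varepsilon_N}{\ln(1+\varepsilon_N/\varepsilon_T)}\Big). \tag{T4}$$

*Here the worst case ranges over all classes of the stated sizes with $\pi^\star\in\Pi$, and the constants are universal.*

*Proof.* (a) Take $u=\Psi/16$, and let $L$ be the power of two in $[8T\Psi/d,\,16T\Psi/d)$.

By (2) and (A3), $\Psi\le2$, so $u\le1$. Also $T\Psi/d\ge\kappa/\varepsilon_T\ge1$, so $L\ge8$. Assumption (A3) gives $T\ge4d$. Together with $d\ge10\ln T$ and $d\ge1$, this forces $d\ge32$. Hence $L\le T$.

Next, $uL/\kappa\le(\Psi/\varepsilon_T)^2\le(1+\varepsilon_N/\varepsilon_T)^2$. The three terms of $I$ are therefore at most $d/16$, $d/8$, and $d/256$, so $2I\le2d/5$. Finally, $\ln(4(T+1)L^3)\le5\ln T\le d/2$. Lemma 2 gives the bound on the gap.

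A learner with expected regret $R$ achieves expected gap $R/T$ by returning the uniform mixture of its policies. This gives the bound on regret.

(b) Take $j=\lfloor k\rfloor$ equally likely initial states, two actions, and one terminal state. Put $\delta=\frac12\min\{\alpha,\sqrt{j/M}\}$. For $\omega\in\{0,1\}^j$, the expert $\pi_\omega$ plays $\omega_s$ in state $s$ with probability $(1+\delta)/2$. Let $\mathcal F$ consist of the $2^j$ scores $\mathbf 1\{a=\omega'_s\}$. Then

$$\mathrm{Gap}(\hat\pi)=\frac1j\sum_s\big|\hat\pi(1\mid s)-\pi_\omega(1\mid s)\big|.$$

Since $\beta(1+\delta)\le1$, the attacker can make the log uniform. Neither the log nor the rollouts then carry information about $\omega$.

If two vectors differ in one coordinate, the KL divergence between the laws of their verified sets is

$$\frac Mj\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{4M\delta^2}j\le1 .$$

By Pinsker's inequality their total variation is at most $1/\sqrt2$. For uniform $\omega$, each coordinate thus has expected error at least $\frac\delta2(1-1/\sqrt2)\ge\delta/7$. Since $j\ge k/2$, the claim follows.

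(c) The lower bounds are (a) and (b). For the upper bounds, note that $\varepsilon_N/\varepsilon_T\le\sqrt{\alpha\beta T/d}\le T$. Hence $\Psi\ge\varepsilon_N/d\ge1/N$, and so $e^{-N/6}\le3\Psi$. Also $M\le d/\varepsilon_T=T\varepsilon_T/\kappa\le T$. Now apply (T1) and (T2). ∎

### C. Comparison with Restricted Learners

**Corollary 2 (What cannot be removed).** *Each statement holds for every learner, in the worst case over a suitable family of problems.*

*(a) Without rollouts: if $T=0$, $d\ge16$, and $M\le d/\alpha$, the expected gap is at least $\alpha/128$ for every $N$, even with one score.*

*(b) Without the log: if $N=0$, $T\ge8$, and $(2M+5)\ln(2T)\le d$, the expected gap is at least $1/16$, even with one score.*

*(c) Without whole trajectories: suppose $M=0$ and each log entry is a single time-stamped transition. A clean entry is a uniformly random step of an expert trajectory. Let $\ell=\lfloor\alpha H\rfloor\ge1$. For a class of $2^\ell$ policies, the expected regret is at least $T/2$ for every $N$ and every $T\le2^{\ell-1}$.*

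*Proof.* For (a), apply Lemma 2 with $L=8$ and $u=\alpha/8$. Then $I\le d(\ln8)/8$, and the condition of the lemma holds for $d\ge16$.

For (b), take $u=1$ and $L\in[T,2T)$. Then $I\le M\ln(2T)+1/2$, and $1+\ln(4(T+1))\le2\ln(2T)$.

For (c), use one state and two actions. The expert plays a uniformly random string $\theta\in\{0,1\}^\ell$ followed by zeros. The reward is $1$ if the first $\ell$ actions equal $\theta$, and $0$ otherwise. The attacker puts mass $\beta/H$ on the wrong action at each of these steps. This costs $\beta\ell/H\le\alpha$, and the remaining poison goes to a fixed entry. The log is then independent of $\theta$. In each of the first $T$ episodes, the learner succeeds with probability at most $T2^{-\ell}\le1/2$. ∎

Part (c) gives formal support to the choice in [1] to work with whole trajectories.

## VI. Conclusions

A log with any positive fraction of expert trajectories makes expert-level control statistically tractable, for every finite class containing the expert and for arbitrary dynamics, provided the learner can run rollouts. The log does not have to be cleaned. Verified data are needed only to calibrate the discriminator, and their number does not grow with the contamination rate or the policy class. In the regime of Theorem 4 the rates are optimal, and one-step problems are already the hardest case.

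The results have three main limitations. First, the bounds hold in expectation, the rollouts must follow the true dynamics, and individual rollouts need not be safe. Second, (A1) excludes an attacker who tailors poison to clean trajectories that the learner has not yet read. Third, each cloning step takes time linear in $|\Pi|$, so the guarantees concern data and not computation. Efficient versions for structured policy classes remain open.
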